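# A short convergence proof for the Moreau-Yosida regularization of state-constrained control problems with nonlocal radiation

Claude

*Autonomous unpublished manuscript*

**Abstract** Meyer and Yousept showed that a local solution of a state-constrained heat control problem with nonlocal radiation is a strong limit of local solutions of its Moreau-Yosida regularization, provided that an eigenvalue restriction, a linearized Slater condition and a second-order sufficient condition hold. We give a shorter proof. The regularized functional is minimized over a ball that shrinks as the penalty parameter grows, so that convergence holds by construction. One Taylor expansion argument then shows that the ball constraint is inactive. No growth inequality is needed, and no Slater point is used once multipliers satisfying the second-order condition are given.

**Keywords** Nonlinear optimal control · State constraints · Nonlocal radiation · Moreau-Yosida approximation · Second-order sufficient conditions

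## 1 Introduction

In the sublimation growth of semiconductor crystals, a heated graphite crucible $\Omega_s$ encloses a gas-filled cavity $\Omega_g$. The quality of the crystal depends on the temperature gradient in the cavity, and the temperature itself has to stay within prescribed limits. The model studied in [11–13] asks for a heat source $u$ that solves

$$
\text{minimize } J(u,y):=\frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\beta2\int_{\Omega_s}u^2\,dx. \tag{P}
$$

The temperature $y$ obeys a heat equation with radiation on the interface $\Gamma_r$ and on the outer boundary $\Gamma_0$,

$$
\begin{cases}
-\operatorname{div}(\kappa_s\nabla y)=u & \text{in }\Omega_s,\\
-\operatorname{div}(\kappa_g\nabla y)=0 & \text{in }\Omega_g,\\
\kappa_g(\partial y/\partial n_r)_g-\kappa_s(\partial y/\partial n_r)_s=\Phi\sigma|y|^3y & \text{on }\Gamma_r,\\
\kappa_s\,\partial y/\partial n_0+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4 & \text{on }\Gamma_0,
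\end{cases}\tag{SL}
$$

where $\Phi$ is a nonlocal operator and $n_r$, $n_0$ are the unit normals pointing out of $\Omega_s$. The constraints are

$$
u_a\le u\le u_b\ \text{ in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ in }\Omega_g,\qquad y\le y_{\max}\ \text{ in }\Omega_s. \tag{1.1}
$$

The multipliers of the state constraints are measures. For this reason Meyer and Yousept [12], following Ito and Kunisch [7], replace these constraints by a quadratic penalty. We reprove their main result [12, Theorem 5.2] in the following form:

*If a feasible control $\bar u$ satisfies the eigenvalue restriction and the second-order sufficient condition, then, for large penalty parameters, the regularized problems have local solutions that satisfy their first-order optimality system and converge to $\bar u$ in $L^2(\Omega_s)$. Their states converge in $W^{1,q}(\Omega)$ for some $q>N$, where $N$ is the space dimension.*

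The earlier proofs that we know first obtain a growth inequality at $\bar u$ and then use it to prove convergence of minimizers over a fixed ball, a localization that [12] takes from Casas and Tröltzsch [4]. In [12], quadratic growth is quoted from [13]. A weak limit of the minimizers is then shown to be feasible and identified with $\bar u$, and weak convergence is improved to strong convergence. Karl, Neitzel and Wachsmuth [8, Sect. 5] instead use a Slater point to construct feasible comparison controls and insert these into the growth inequality; see also the error estimates in [9]. A third route extends the growth inequality to infeasible points, cf. Ioffe [6] and Bonnans and Shapiro [1, Chap. 3]. Closest to our hypotheses is the local analysis of multiplier methods by Börgens, Kanzow and Steck [2], which also works from a second-order condition alone.

Our proof has neither a growth inequality nor a convergence argument for the controls. We take the radius of the ball to be essentially the cube root of the largest constraint violation that a minimizer can have. This radius tends to zero, which gives convergence. A minimizer on the boundary of the ball would be feasible up to third order, and a second-order condition cannot detect so small a violation.

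The contradiction argument that makes this precise is the classical one for sufficient conditions, as in [1, 3, 13]. We write it out in full and apply it directly to the regularized solutions. The maximum norm of the violation is also the central quantity in Hintermüller, Schiela and Wollner [5] and in [8]. Our contribution is the choice of radius and the resulting shortcut, which we have not found in the literature. Unlike [5, 8, 9], we do not derive rates.

Sections 2 and 3 set up the problem and its optimality conditions, and Sect. 4 introduces the regularization. The lemmas in Sects. 2 and 4 are known from [12, 13], but we include their proofs. The convergence theorem is proved in Sect. 5.

### 1.1 General assumptions and notation

We work under the standing hypotheses of [12].

**Assumption 1.1**

- $(\mathcal A_1)$ $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma_0$. The boundary $\Gamma_r$ of the open set $\Omega_g\subset\Omega$ has positive distance from $\Gamma_0$, and $\Omega_s=\Omega\setminus\overline\Omega_g$. For $N=2$, $\Gamma_r$ is a closed Lipschitz curve, piecewise of class $\mathcal C^{1,\delta_0}$ with $\delta_0>0$. For $N=3$, it is of class $\mathcal C^1$.
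- $(\mathcal A_2)$ $z\in L^2(\Omega_g)^N$ and $\beta>0$.
- $(\mathcal A_3)$ $\kappa\in L^\infty(\Omega)$ has a positive lower bound, and its restrictions $\kappa_s,\kappa_g$ to $\Omega_s,\Omega_g$ are continuous.
- $(\mathcal A_4)$ $\sigma>0$, $\varepsilon\in L^\infty(\Gamma_0\cup\Gamma_r)$ with $0<\varepsilon_{\min}\le\varepsilon\le1$, and $y_0\in L^\infty(\Gamma_0)$ with $y_0\ge\theta>0$.
- $(\mathcal A_5)$ $y_a,y_b\in\mathcal C(\overline\Omega_g)$ and $y_{\max}\in\mathcal C(\overline\Omega_s)$ satisfy $y_b>y_a\ge\theta$, $y_{\max}\ge\theta$, and $y_{\max}>y_a$ on $\Gamma_r$. The control bounds are essentially bounded and satisfy $0\le u_a<u_b$.

The norm and inner product of $L^2(\Omega_s)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. We put $w^+=\max(0,w)$ and
$$\mathcal U:=\{u\in L^2(\Omega_s)\mid u_a\le u\le u_b\text{ a.e.}\}.$$
The pointwise projection onto $\mathcal U$ is $\mathcal P_{ad}$, and $\tau_r$ is the trace on $\Gamma_r$. Local solutions are understood with respect to $\|\cdot\|$.

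## 2 Optimal control problem

The radiation operator is $\Phi=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$, where $K$ is the view factor integral operator on $\Gamma_r$ [12, Definition 2.1]. The form of its kernel plays no role below.

For $q>N$ and $1/q+1/q'=1$, set $Y:=W^{1,q}(\Omega)$ and $Z:=W^{1,q'}(\Omega)^*$. The space $Y$ is compactly embedded in $\mathcal C(\overline\Omega)$. The weak form of (SL) is

$$A(y)=Eu+e_0\quad\text{in }Z, \tag{2.1}$$

where $\langle Eu,v\rangle=\int_{\Omega_s}uv\,dx$, $\langle e_0,v\rangle=\int_{\Gamma_0}\varepsilon\sigma y_0^4v\,ds$, and

$$
\langle A(y),v\rangle=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\int_{\Gamma_r}(\Phi\sigma|y|^3y)v\,ds+\int_{\Gamma_0}\varepsilon\sigma|y|^3yv\,ds .
$$

For $\bar y\in Y$, define $B:Y\to Z$ and $F:L^\infty(\Gamma_r)\to Z$ by

$$
\langle Bw,v\rangle=\int_\Omega\kappa\nabla w\cdot\nabla v\,dx+4\int_{\Gamma_0}\varepsilon\sigma|\bar y|^3wv\,ds,\qquad
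\langle Fw,v\rangle=4\int_{\Gamma_r}(\Phi\sigma|\bar y|^3w)v\,ds .
$$

We quote three facts. Each is already needed to formulate the problem or the hypotheses of the theorem.

- **(F1)** $\Phi$ is a bounded linear operator on $L^s(\Gamma_r)$ for $1\le s\le\infty$ [10, Lemma 8].
- **(F2)** There is $q\in(N,6)$, fixed from now on, such that (2.1) has exactly one solution $y=\mathcal G(u)\in Y$ for each $u\in L^2(\Omega_s)$ [13, Theorem 2.1].
- **(F3)** If $\bar u\in\mathcal U$ and $\bar y=\mathcal G(\bar u)$, then $B$ is an isomorphism [13, Lemma 2.1].

The reduced objective is $f(u):=J(u,\mathcal G(u))\ge0$.

**Definition 2.1** A control $\bar u\in\mathcal U$ with state $\bar y$ satisfies the *eigenvalue restriction* if $-1$ is not an eigenvalue of $\tau_rB^{-1}F$ on $L^\infty(\Gamma_r)$.

**Lemma 2.1** *The operator $E:L^2(\Omega_s)\to Z$ is compact. If $\bar u\in\mathcal U$ satisfies the eigenvalue restriction, then there are $\rho>0$, an open set $O\subset Z$ and a $\mathcal C^2$ map $S:O\to Y$ with bounded range such that, whenever $\|u-\bar u\|\le\rho$, we have $Eu\in O$, the operator $A'(\mathcal G(u))$ is an isomorphism, and*

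$$\mathcal G(u)=S(Eu),\qquad \mathcal G'(u)=A'(\mathcal G(u))^{-1}E. \tag{2.2}$$

*Proof* The operator $E$ is the adjoint of the restriction $W^{1,q'}(\Omega)\to L^2(\Omega_s)$, which is compact because $q'>6/5$.

The map $y\mapsto|y|^3y$ is $\mathcal C^2$ on $\mathcal C(\overline\Omega)$. By (F1), $A$ is therefore $\mathcal C^2$, with $A'(\bar y)=B(I+B^{-1}F\tau_r)$. If $w+B^{-1}F\tau_rw=0$, then taking traces and using the eigenvalue restriction gives $\tau_rw=0$, and so $w=0$. Since $\tau_r:Y\to L^\infty(\Gamma_r)$ is compact, the Fredholm alternative shows that $A'(\bar y)$ is an isomorphism.

By the inverse function theorem, $A$ restricts to a $\mathcal C^2$ diffeomorphism from a bounded open neighborhood of $\bar y$ onto an open set $O+e_0$. Put $S(\xi):=A^{-1}(\xi+e_0)$ with this local inverse. For $Eu\in O$, uniqueness in (F2) gives $\mathcal G(u)=S(Eu)$. It remains to choose $\rho$ small. □

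## 3 Optimality conditions for (P)

We treat the three state constraints as one. Let $X$ be the disjoint union of $\overline\Omega_g$, a second copy of $\overline\Omega_g$, and $\overline\Omega_s$, with the Lebesgue measure of the respective open sets. A function in $\mathcal C(X)$ that vanishes almost everywhere vanishes identically. Define

$$Rw:=(w,-w,w)\in\mathcal C(X),\qquad g(u):=R\mathcal G(u)-(y_b,-y_a,y_{\max}).$$

A control $u\in\mathcal U$ is then feasible for (P) exactly when $g(u)\le0$ on $X$. The three multipliers of [12] form a single finite Borel measure $\mu=(\mu_g^b,\mu_g^a,\mu_s)$ on $X$.

Given $y=\mathcal G(u)$ and such a measure $\mu$, the adjoint equation for $p\in W^{1,q'}(\Omega)$ reads

$$
\langle A'(y)w,p\rangle=\int_{\Omega_g}(\nabla y-z)\cdot\nabla w\,dx+\int_XRw\,d\mu\qquad\forall w\in Y. \tag{3.1}
$$

This is the variational form of the adjoint systems (3.1) and (4.2) in [12]. Wherever (2.2) holds, the choice $w=\mathcal G'(u)h$ in (3.1) gives

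$$
f'(u)h+\int_Xg'(u)h\,d\mu=(p+\beta u,h)\qquad\forall h\in L^2(\Omega_s). \tag{3.2}
$$

**Definition 3.1** Let $\bar u$ be feasible and satisfy the eigenvalue restriction. Put $X_0:=\{x\in X\mid g(\bar u)(x)=0\}$.

(i) A pair $(p,\mu)$ is a *multiplier pair* for $\bar u$ if (3.1) holds with $y=\mathcal G(\bar u)$ and
$$\mu\ge0,\qquad\int_Xg(\bar u)\,d\mu=0,\qquad\bar u=\mathcal P_{ad}(-p/\beta).$$
In particular, $\mu$ is concentrated on $X_0$.

(ii) The *critical cone* $\mathcal C_{\bar u}$ consists of all $h\in L^2(\Omega_s)$ with

$$h\ge0\ \text{ a.e. where }\bar u=u_a,\qquad h\le0\ \text{ a.e. where }\bar u=u_b, \tag{3.3}$$

$$g'(\bar u)h\le0\ \text{ on }X_0, \tag{3.4}$$

$$(p+\beta\bar u)h=0\ \text{ a.e. in }\Omega_s,\qquad\int_Xg'(\bar u)h\,d\mu=0. \tag{3.5}$$

(iii) The control $\bar u$ satisfies the *second-order sufficient condition* if, for some multiplier pair, the Lagrangian $\mathcal L(u):=f(u)+\int_Xg(u)\,d\mu$ satisfies

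$$\mathcal L''(\bar u)h^2>0\qquad\forall h\in\mathcal C_{\bar u}\setminus\{0\}. \tag{SSC}$$

This is [12, Definition 3.3]. There the integral in (3.5) is required to vanish on each of the three parts of $X$, which is equivalent because of (3.4).

## 4 Moreau-Yosida type regularization

Let $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ have positive entries. We regard $\gamma$ as a function that is constant on each part of $X$, and we put $\gamma_*:=\min_i\gamma_i$. Both "$\gamma\to\infty$" and "$\gamma$ large" refer to $\gamma_*$. The regularized problem of [12] is

$$
\min_{u\in\mathcal U}\ f_\gamma(u):=f(u)+\frac12\int_X\gamma\,\big(g(u)^+\big)^2\,dx. \tag{P$_\gamma$}
$$

**Lemma 4.1** *Let $\bar u\in\mathcal U$ satisfy the eigenvalue restriction, and let $u_\gamma$ be a local solution of* (P$_\gamma$) *with $\|u_\gamma-\bar u\|\le\rho$. Put $\mu_\gamma:=\gamma\,g(u_\gamma)^+\in L^2(X)$. Then there is $p_\gamma\in W^{1,q'}(\Omega)$ such that*

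$$
p_\gamma\text{ solves (3.1) with }y=\mathcal G(u_\gamma),\ d\mu=\mu_\gamma\,dx,\qquad u_\gamma=\mathcal P_{ad}(-p_\gamma/\beta). \tag{4.1}
$$

*Proof* By Lemma 2.1, $A'(\mathcal G(u_\gamma))$ is an isomorphism, and so is its adjoint. Hence (3.1) has a unique solution $p_\gamma$. The function $s\mapsto\frac12(s^+)^2$ has the Lipschitz derivative $s^+$, so the chain rule and (3.2) give $f_\gamma'(u_\gamma)h=(p_\gamma+\beta u_\gamma,h)$. Local optimality on the convex set $\mathcal U$ yields $(p_\gamma+\beta u_\gamma,u-u_\gamma)\ge0$ for all $u\in\mathcal U$, which is the projection formula. □

System (4.1) is the first-order optimality system (4.2)–(4.3) of [12].

## 5 Convergence analysis

**Assumption 5.1** The control $\bar u$ is feasible for (P) and satisfies the eigenvalue restriction and (SSC).

This assumption is in force throughout the section, and $(p,\mu)$ is the multiplier pair in (SSC). Write $\mathcal U^r:=\{u\in\mathcal U\mid\|u-\bar u\|\le r\}$. Since $f_\gamma(\bar u)=f(\bar u)$, we may define

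$$
\eta(\gamma):=\sup\big\{\|g(u)^+\|_{\mathcal C(X)}\ \big|\ u\in\mathcal U^\rho,\ f_\gamma(u)\le f(\bar u)\big\}.
$$

**Lemma 5.1** *$\eta(\gamma)$ is finite and tends to zero as $\gamma\to\infty$.*

*Proof* The set $\mathcal G(\mathcal U^\rho)$ is bounded in $Y$, so the functions $g(u)^+$ with $u\in\mathcal U^\rho$ lie in a compact subset of $\mathcal C(X)$. On this subset, convergence to zero in $L^2(X)$ implies uniform convergence to zero. Because $f\ge0$, the inequality $f_\gamma(u)\le f(\bar u)$ gives $\|g(u)^+\|_{L^2(X)}^2\le2f(\bar u)/\gamma_*$. □

We now choose the radius

$$r_\gamma:=\big(\eta(\gamma)+1/\gamma_*\big)^{1/3},$$

which is positive and tends to zero. For $\gamma$ so large that $r_\gamma\le\rho$, let $u_\gamma$ minimize $f_\gamma$ over $\mathcal U^{r_\gamma}$. A minimizer exists: the set is weakly compact, and $f_\gamma$ is weakly sequentially lower semicontinuous on it, being the sum of $\frac\beta2\|u\|^2$ and a continuous function of $Eu$ with $E$ compact. Comparison with $\bar u$ gives $f_\gamma(u_\gamma)\le f(\bar u)$, and therefore

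$$f(u_\gamma)\le f(\bar u),\qquad g(u_\gamma)\le r_\gamma^3\ \text{ on }X. \tag{5.1}$$

**Lemma 5.2** *For all large $\gamma$, we have $\|u_\gamma-\bar u\|<r_\gamma$.*

*Proof* Otherwise there is a sequence of parameters $\gamma\to\infty$ along which

$$u_\gamma=\bar u+r_\gamma h_\gamma,\qquad\|h_\gamma\|=1,\qquad h_\gamma\rightharpoonup h\ \text{ in }L^2(\Omega_s).$$

Every $h_\gamma$ satisfies (3.3). This condition defines a closed convex set, so $h$ satisfies it too. Put $\lambda:=p+\beta\bar u$. By the projection formula, $\bar u=u_a$ where $\lambda>0$ and $\bar u=u_b$ where $\lambda<0$. Thus $\lambda h_\gamma\ge0$ and $\lambda h\ge0$ almost everywhere.

*First order.* By (5.1), the quotient $(f(u_\gamma)-f(\bar u))/r_\gamma$ is nonpositive, and $(g(u_\gamma)-g(\bar u))/r_\gamma\le r_\gamma^2$ at each point of $X_0$. Passing to the limit gives $f'(\bar u)h\le0$ and (3.4). By (3.2),

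$$0\ge f'(\bar u)h=\int_{\Omega_s}\lambda h\,dx+\int_{X_0}\big(-g'(\bar u)h\big)\,d\mu .$$

Both integrands are nonnegative, so both integrals vanish and (3.5) holds. Hence $h\in\mathcal C_{\bar u}$.

*Second order.* We have $\mathcal L(\bar u)=f(\bar u)$, and $\mathcal L'(\bar u)h_\gamma=(\lambda,h_\gamma)\ge0$ by (3.2). So (5.1) and Taylor's formula give

$$\mu(X)\,r_\gamma^3\ \ge\ \mathcal L(u_\gamma)-\mathcal L(\bar u)\ \ge\ \tfrac12r_\gamma^2\,\mathcal L''(\bar u)h_\gamma^2+o(r_\gamma^2). \tag{5.2}$$

By (2.2), $\mathcal L(u)-\frac\beta2\|u\|^2$ is a $\mathcal C^2$ function of $Eu$. Consequently,
$$\mathcal L''(\bar u)v^2=\beta\|v\|^2+Q(Ev)$$
for a continuous quadratic form $Q$ on $Z$. Divide (5.2) by $r_\gamma^2/2$. Since $\|h_\gamma\|=1$ and $Eh_\gamma\to Eh$ strongly, we obtain

$$\beta+Q(Eh)\le0 .$$

As $\beta>0$, this forces $h\ne0$. As $\|h\|\le1$, it also gives $\mathcal L''(\bar u)h^2\le0$. This contradicts (SSC). □

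The main result follows.

**Theorem 5.1** *Let Assumptions 1.1 and 5.1 hold, and let $\bar y=\mathcal G(\bar u)$. For all sufficiently large $\gamma$, problem* (P$_\gamma$) *has a local solution $u_\gamma$ that satisfies the first-order optimality system* (4.1). *With $y_\gamma=\mathcal G(u_\gamma)$, we have, as $\gamma\to\infty$,*

$$u_\gamma\to\bar u\ \text{ in }L^2(\Omega_s),\qquad y_\gamma\to\bar y\ \text{ in }W^{1,q}(\Omega).$$

*In particular, $y_\gamma\to\bar y$ in $L^2(\Omega)$ and $\nabla y_\gamma\to\nabla\bar y$ in $L^2(\Omega)^N$.*

*Proof* By Lemma 5.2, $\mathcal U^{r_\gamma}$ is a neighborhood of $u_\gamma$ in $\mathcal U$. Hence $u_\gamma$ is a local solution of (P$_\gamma$), and Lemma 4.1 gives (4.1). By construction, $\|u_\gamma-\bar u\|\le r_\gamma\to0$. The states converge by (2.2). □

*Remark 5.1* Theorem 5.2 of [12] assumes in addition that $\bar u$ is a local solution of (P) and satisfies a linearized Slater condition. These hypotheses guarantee that a multiplier pair exists, but such a pair is already part of (SSC), both there and here. Theorem 5.1 therefore contains that theorem.

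*Remark 5.2* As in [12, Lemma 5.2], the construction concerns large $\gamma$. To obtain a family indexed by all $\gamma>0$, take a global solution of (P$_\gamma$) for each remaining parameter. This does not affect the limit.

Global solutions exist by the a priori estimate of [11], which states that $\mathcal G(\mathcal U)$ is bounded in $L^\infty(\Omega)$. Indeed, write (2.1) as
$$y=B^{-1}\big(Eu+e_0+D(y)\big),\qquad D(y):=By-A(y).$$
The map $D$ contains only boundary terms. As a map from $\mathcal C(\overline\Omega)$ to $Z$, it is continuous and bounded on bounded sets. Thus $\mathcal G(\mathcal U)$ is bounded in $Y$, and a minimizing sequence has a subsequence with $u_k\rightharpoonup u\in\mathcal U$ and $\mathcal G(u_k)\to y$ uniformly. The displayed formula shows that $\mathcal G(u_k)\to y$ in $Y$ and that $y=\mathcal G(u)$. Hence $f_\gamma(u)\le\liminf f_\gamma(u_k)$, and $u$ is a global solution.

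## References

1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
2. Börgens, E., Kanzow, C., Steck, D.: Local and global analysis of multiplier methods for constrained optimization in Banach spaces. SIAM J. Control Optim. **57**, 3694–3722 (2019)
3. Casas, E., de los Reyes, J.C., Tröltzsch, F.: Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. SIAM J. Optim. **19**, 616–643 (2008)
4. Casas, E., Tröltzsch, F.: Error estimates for the finite-element approximation of a semilinear elliptic control problem. Control Cybern. **31**, 695–712 (2002)
5. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
6. Ioffe, A.D.: Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. SIAM J. Control Optim. **17**, 266–288 (1979)
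7. Ito, K., Kunisch, K.: Semi-smooth Newton methods for state-constrained optimal control problems. Syst. Control Lett. **50**, 221–228 (2003)
8. Karl, V., Neitzel, I., Wachsmuth, D.: A Lagrange multiplier method for semilinear elliptic state constrained optimal control problems. arXiv:1806.08124 (2018)
9. Krumbiegel, K., Neitzel, I., Rösch, A.: Regularization error estimates for semilinear elliptic optimal control problems with pointwise state and control constraints. WIAS Preprint 1480, Berlin (2010)
10. Laitinen, M., Tiihonen, T.: Conductive-radiative heat transfer in grey materials. Q. Appl. Math. **59**, 737–768 (2001)
11. Meyer, C., Philip, P., Tröltzsch, F.: Optimal control of a semilinear PDE with nonlocal radiation interface conditions. SIAM J. Control Optim. **45**, 699–721 (2006)
12. Meyer, C., Yousept, I.: Regularization of state-constrained elliptic optimal control problems with nonlocal radiation interface conditions. Comput. Optim. Appl. **44**, 183–212 (2009)
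13. Meyer, C., Yousept, I.: State-constrained optimal control of semilinear elliptic equations with nonlocal radiation interface conditions. SIAM J. Control Optim. **48**, 734–755 (2009). Results are numbered as quoted in [12]
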